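# The Exact Range of Regularization for Predictive Factors in Functional Auto-Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kargin and Onatski proved that regularized predictive factors are consistent if the regularization parameter $\alpha$ tends to zero more slowly than $(\log n/n)^{1/2}$. This paper finds the exact condition. Under their assumptions, consistency holds for every process if and only if $\alpha\to0$ and $\liminf n\alpha>0$. No mixing, boundedness, smoothness or eigenvalue decay condition is added. The enlarged range yields root-$n$ asymptotically normal estimates of the eigenvalues and the factor loadings. The four moments assumed in the theorem cannot be replaced by three, or by any number below $1+\sqrt5$.

## 1. Introduction

Many time series, including the term structure of interest rates, are sequences of curves. A forecaster usually compresses each curve into a few numbers. Kargin and Onatski (2004) proposed to choose these numbers so as to minimize the mean squared forecast error, and called them predictive factors.

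Estimating the factors requires inverting a covariance operator, so a multiple $\alpha$ of the identity is first added to its estimate. Theorem 3 of Kargin and Onatski shows that the procedure is consistent when $\alpha\to0$ and $(n/\log n)^{1/2}\alpha\to\infty$, where $n$ is the sample size. Their argument follows Leurgans, Moyeed and Silverman (1993) and needs the penalty to dominate the sampling error of the covariance operator.

How much regularization is really needed? Later research has concentrated on rates of convergence for a well chosen $\alpha$. Kargin and Onatski (2008) bound the forecast error of their method. Kostic et al. (2022, 2023) study the same reduced-rank estimator for Koopman operators. Their sharp rates assume bounded features, independent pairs and polynomially decaying eigenvalues, and they treat trajectories through mixing.

For full-rank estimators, Caponera and Panaretos (2022) obtain rates under a source condition. Mas and Roche (2026) obtain minimax prediction rates. They assume spectral decay, a range condition linking the auto-regressive operator to the noise, and uniformly bounded moments of order above four for the standardized principal components.

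The closest result on very small penalties that we know is that of Mourtada and Rosasco (2022). They use exchangeability to reach $\alpha$ of order $1/n$ in ridge regression with independent observations and bounded regressors. Here the regressors are dependent and unbounded, and each regression error enters all later regressors.

Our main result is Theorem 1. It shows that the Kargin–Onatski conclusion holds, under their assumptions alone, down to and including $\alpha=c/n$, and that this range cannot be enlarged. Theorem 2 gives limit distributions at $\alpha=c/\sqrt n$, a choice that the earlier condition excludes. Theorem 3 shows that two moments suffice for the eigenvalues and loadings, while the factors themselves can diverge with three moments.

The proof compares the auto-regression with an auxiliary regression of each innovation on the preceding one. The auxiliary design is exchangeable, which lets us avoid concentration inequalities and their logarithmic losses.

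The results have limitations. We take the curves to be fully observed and $\alpha$ to be non-random. The range is exact for the class of processes as a whole, and a particular process may tolerate a smaller $\alpha$. We do not determine the minimal number of moments, which lies between $1+\sqrt5$ and $4$.

Sections 2 and 3 describe the model and the predictive factors, and Section 4 defines the estimator. Sections 5 to 7 state the results, and Section 8 concludes. The proofs are in the appendices.

## 2. Model

Let $H$ be a real separable Hilbert space. We write $x'y$ for the scalar product, $xy'$ for the operator $z\mapsto(y'z)x$, and $A'$ for the adjoint of $A$. The operator norm is $\|A\|$ and the Hilbert–Schmidt norm is $\|A\|_2$. The curves follow

$$f_t=\rho f_{t-1}+\varepsilon_t,$$

where the $\varepsilon_t$ are i.i.d., centered and square integrable, with covariance operator $\Sigma$. The operator $\rho$ is bounded, and $\|\rho^k\|<1$ for some $k$. This is the stationarity condition of Bosq (2000) on which Kargin and Onatski rely. We consider the stationary solution $f_t=\sum_{k\ge0}\rho^k\varepsilon_{t-k}$.

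Put $\Gamma=\Gamma_{11}=Ef_tf_t'$, $\Gamma_{12}=Ef_{t+1}f_t'=\rho\Gamma$ and $\Gamma_{21}=\Gamma_{12}'$. The predictable part of $f_t$ is $y_t=\rho f_{t-1}$. Its covariance operator is

$$\Phi=\rho\Gamma\rho'=\sum_{k\ge1}\rho^k\Sigma\rho'^k .$$

## 3. Predictive Factors

Suppose that $\Gamma$ is positive definite. Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of the pencil $\Gamma_{21}\Gamma_{12}-\lambda\Gamma$, with eigenvectors $b_j$ normalized by $b_j'\Gamma b_j=1$. The $j$-th **predictive factor** is $b_j'f_t$, and its **loading** is $a_j=\Gamma_{12}b_j$. The eigenvalue $\lambda_j$ measures how much this factor lowers the mean squared forecast error.

Direct substitution shows that the $\lambda_j$ are the positive eigenvalues of $\Phi$. If $u_j$ are the corresponding unit eigenvectors, then

$$a_j=\lambda_j^{1/2}u_j,\qquad b_j=\lambda_j^{-1/2}\rho'u_j. \tag{1}$$

## 4. The Estimation Problem

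We observe $f_1,\dots,f_n$, with sample mean $\bar f$, and use the estimates of Kargin and Onatski:

$$\hat\Gamma_{11}=\frac1n\sum_{t=1}^nf_tf_t'-\bar f\bar f',\qquad \hat\Gamma_{12}=\hat\Gamma_{21}'=\frac1{n-1}\sum_{t=1}^{n-1}f_{t+1}f_t'-\bar f\bar f'.$$

For $\alpha=\alpha_n>0$ let $\hat\Gamma_\alpha=\hat\Gamma_{11}+\alpha I$. Let $\hat\lambda_j$ and $\hat b_j$ be the eigenvalues and eigenvectors of $\hat\Gamma_{21}\hat\Gamma_{12}-\lambda\hat\Gamma_\alpha$, with $\hat b_j'\hat\Gamma_\alpha\hat b_j=1$, and put $\hat a_j=\hat\Gamma_{12}\hat b_j$. Define also

$$\hat\rho=\hat\Gamma_{12}\hat\Gamma_\alpha^{-1},\qquad \hat\Phi=\hat\rho\,\hat\Gamma_\alpha\,\hat\rho'.$$

The positive $\hat\lambda_j$ are the positive eigenvalues of $\hat\Phi$. With its unit eigenvectors $\hat u_j$,

$$\hat a_j=\hat\lambda_j^{1/2}\hat u_j,\qquad \hat b_j=\hat\lambda_j^{-1/2}\hat\rho'\hat u_j. \tag{2}$$

Convergence of eigenvectors is always understood after a suitable choice of sign.

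## 5. Consistent Estimation of Predictive Factors

We use the assumptions of Kargin and Onatski, with the third imposed only on the eigenvalue of interest.

**Assumption 1.** *The covariance operator $\Gamma$ has trivial kernel.*

**Assumption 2.** *The operator $\rho$ is Hilbert–Schmidt, and $E\|\varepsilon_t\|^4<\infty$ (equivalently, $E\|f_t\|^4<\infty$).*

**Assumption 3.** *The eigenvalue $\lambda_j$ is positive and simple.*

Put $r_n=\alpha+1/(n\alpha)$ and consider the condition

$$\alpha\to0,\qquad \liminf_{n\to\infty}n\alpha>0. \tag{R}$$

Under (R), the sequence $r_n$ is bounded. The next theorem is established in Appendices B and C.

**Theorem 1**

*a) Suppose that Assumptions 1–3 and (R) hold. Then*

*i) $\hat\lambda_j\to\lambda_j$ and $\|\hat a_j-a_j\|\to0$ in probability;*

*ii) $(\hat b_j-b_j)'\Gamma(\hat b_j-b_j)=o_P(r_n)$. In particular, this quantity tends to zero in probability.*

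*b) Suppose that the positive sequence $\alpha_n$ violates (R). Then there is a Gaussian process satisfying Assumptions 1 and 2, and Assumption 3 for every $j$, for which neither $\hat\lambda_1-\lambda_1$ nor $(\hat b_1-b_1)'\Gamma(\hat b_1-b_1)$ tends to zero in probability, whatever signs are chosen.*

**Remark:** When $\alpha\ll n^{-1/2}$, the sampling error of $\hat\Gamma_{11}$ exceeds the penalty. A direction driven by rare large shocks can then have a true variance far above its regularized sample variance. The main work in ii) is to show that the estimation error does not accumulate in such directions.

## 6. Limit Distribution

Let $\mathcal T(A)=\sum_{k\ge0}\rho^kA\rho'^k$, and define

$$M_t=f_tf_t'-y_ty_t'-\Sigma,\qquad \zeta_t=\mathcal T(M_t)-(\varepsilon_t\varepsilon_t'-\Sigma).$$

Under Assumption 2, both sequences are stationary, ergodic, square integrable martingale differences in the space of Hilbert–Schmidt operators. Let $\bar\zeta=n^{-1}\sum_{t=1}^n\zeta_t$, and let $\mathcal N$ be a centered Gaussian operator with the covariance of $\zeta_1$. For self-adjoint $A$ put

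$$\mathcal L_j(A)=\Big(u_j'Au_j,\ \ \tfrac12\lambda_j^{-1/2}(u_j'Au_j)u_j+\lambda_j^{1/2}(\lambda_jI-\Phi)^+Au_j\Big)\in\mathbb R\times H,$$

where $+$ denotes the Moore–Penrose inverse. Write $p_j=(\lambda_j,a_j)$ and $\hat p_j(\alpha)=(\hat\lambda_j,\hat a_j)$. Appendix B also gives the following expansion.

**Theorem 2**

*Under Assumptions 1–3 and (R),*

$$\hat p_j(\alpha)-p_j=\mathcal L_j(\bar\zeta-\alpha\rho\rho')+o_P(r_n).$$

*If $\sqrt n\,\alpha\to c\in(0,\infty)$, then, in distribution in $\mathbb R\times H$,*

*i) $\sqrt n\,(\hat p_j(\alpha)-p_j)\to\mathcal L_j(\mathcal N-c\rho\rho')$;*

*ii) $\sqrt n\,(2\hat p_j(\alpha)-\hat p_j(2\alpha)-p_j)\to\mathcal L_j(\mathcal N)$.*

**Remark:** In the range of Kargin and Onatski, the expansion gives $(\hat\lambda_j-\lambda_j)/\alpha\to-\lambda_j\|b_j\|^2\ne0$ in probability. The eigenvalue estimate is therefore never root-$n$ consistent there. Statement ii) removes the bias by the usual Richardson extrapolation. For functional canonical correlations with a fixed penalty, limit distributions were obtained by Cupidon et al. (2007).

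## 7. The Role of the Fourth Moment

Eigenvalues and loadings need weaker assumptions than the factors do. The proof of the next result is in Appendix D.

**Theorem 3**

*a) Statement i) of Theorem 1 remains true without Assumption 2.*

*b) For every $q\in(2,1+\sqrt5)$ there is a process with the following properties. The operator $\rho$ is Hilbert–Schmidt, $E\|\varepsilon_t\|^q<\infty$, and Assumptions 1 and 3 hold with $j=1$. Yet for $\alpha=1/n$ we have $\hat b_1'\Gamma\hat b_1\to\infty$ in probability along a subsequence.*

In this example the estimated gain from forecasting converges to the true gain, while the estimated factor has unbounded variance out of sample.

## 8. Conclusion

A penalty that vanishes no faster than $1/n$ is necessary and sufficient for consistency of predictive factors over the Kargin–Onatski class. A penalty of order $n^{-1/2}$ gives root-$n$ estimates of the eigenvalues and loadings for every process in the class. Whether Theorem 1 holds with $q$ moments for $1+\sqrt5\le q<4$ remains open.

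## Appendix A

Call an array indexed by $\{1,\dots,n\}$, or by pairs from this set, **equivariant** if it is a function of $\varepsilon_1,\dots,\varepsilon_n$ and permuting these arguments permutes its indices in the same way. The proof below uses the classical device of decoupling by a random partition (see Bourgain and Tzafriri (1987)).

**Lemma 1.** *Let $\phi_t=\phi(\varepsilon_t)$ and $\psi_t=\psi(\varepsilon_t)$ be centered Hilbert space valued variables with second moments at most 1. Let $k,l$ be non-zero integers and $n\ge3$. There is an absolute constant $C$ with the following properties.*

*a) If $(g_t)$ are equivariant vectors with $\sum\|g_t\|^2\le1$, then $E\|\sum_tg_t\phi_{t-k}'\|_2\le C$.*

*b) If $(G_{st})$ is an equivariant real matrix with $\sum G_{st}^2\le n$, and its diagonal is zero in case $k=l$, then*

$$E\Big\|\sum_{s,t}G_{st}\,\phi_{s-k}\psi_{t-l}'\Big\|_2\le C\sqrt n.$$

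**Proof:** For a finite set $S\subset\mathbb Z$, let $S^\circ=S\cap[1,n]$ and $m=|S^\circ|$. Let $\pi$ permute $S^\circ$ uniformly at random and fix all other integers. Consider the matrix

$$Q_{ij}=E(\phi_{\pi i}'\phi_{\pi j}\mid\varepsilon_1,\dots,\varepsilon_n),\qquad i,j\in S.$$

Outside the block $S^\circ\times S^\circ$ it is diagonal, with entries at most 1. That block has constant diagonal and constant off-diagonal entries. One of its eigenvalues is $m^{-1}\|\sum_{S^\circ}\phi_i\|^2$, and the others are at most $2m^{-1}\sum_{S^\circ}\|\phi_i\|^2$. Hence $E\|Q\|\le4$. Moreover, $Q$ depends only on the innovations indexed by $S^\circ$.

Assign each of the finitely many indices involved, independently and uniformly, to one of three classes $S_0,S_1,S_2$. Let $Q^{(1)}$ be the above matrix for $(\phi,S_1)$, and $Q^{(2)}$ the one for $(\psi,S_2)$.

a) The sum equals 9 times the average, over partitions, of its restriction to $t\in S_0$, $t-k\in S_1$. Fix a partition. Permuting the innovations within $S_1^\circ$ preserves their joint law and does not change $g_t$ for $t\in S_0$. So the restricted sum has second moment

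$$E\sum_{s,t}(g_s'g_t)\,Q^{(1)}_{s-k,t-k}\le E\|Q^{(1)}\|\le4.$$

b) Call $(s,t)$ exceptional if $s\ne t$ and $t-s\in\{-k,\,l,\,l-k\}$. For every other pair that contributes, the sets $\{s,t\}$, $\{s-k\}$ and $\{t-l\}$ are disjoint. The event that they lie in $S_0$, $S_1$ and $S_2$ respectively has probability $p_{st}\ge1/81$. Put $N_{st}=G_{st}/p_{st}$ on this event, and $N_{st}=0$ in all other cases.

The non-exceptional sum is the average over partitions of $\sum N_{st}\phi_{s-k}\psi_{t-l}'$. For a fixed partition, permute the innovations independently within $S_1^\circ$ and $S_2^\circ$. This does not change $N$, so the second moment is at most

$$E\Big(\|Q^{(1)}\|\,\|Q^{(2)}\|\sum N_{st}^2\Big)\le16\cdot81^2\,n,$$

because $Q^{(1)}$ and $Q^{(2)}$ are independent.

There are at most $3n$ exceptional pairs, so it remains to bound the expected norm of each such term by $Cn^{-1/2}$. If $s-k\ne t-l$, this follows from the Cauchy–Schwarz inequality, since exchangeability gives $EG_{st}^2\le1/(n-1)$. If $s-k=t-l=i$, then $i\notin\{s,t\}$, and exchangeability of the other innovations gives

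$$E(G_{st}^2\mid\varepsilon_i)\le\frac{n}{(n-1)(n-2)}.$$

Since $E\|\phi_i\|\|\psi_i\|\le1$, the bound follows in this case too. □

## Appendix B

Put $\kappa=n\alpha$. By (R), we may assume that $c_0\le\kappa\le n$ for a constant $c_0\in(0,1]$. Note that $r_n\ge2n^{-1/2}$. Theorems 1a) and 2 rest on the following bound.

**Proposition 1.** *Under Assumptions 1, 2 and (R),*

$$\|(\hat\rho-\rho)\Gamma^{1/2}\|_2^2+\|(\hat\rho-\rho)\hat\Gamma_\alpha^{1/2}\|_2^2=o_P(r_n).$$

We begin with two standard facts. First, $\mathcal T$ inverts the map $A\mapsto A-\rho A\rho'$. Averaging the definition of $M_t$, as in Chapter 4 of Bosq (2000), therefore gives

$$\frac1n\sum_{t=1}^nf_tf_t'-\Gamma=\frac1n\sum_{t=1}^n\mathcal T(M_t)+O_P(n^{-1})=O_P(n^{-1/2}) \tag{B1}$$

in Hilbert–Schmidt norm. Since $E\|\bar f\|^2=O(1/n)$, also $\|\hat\Gamma_{11}-\Gamma\|=O_P(n^{-1/2})$.

Second, let $T\ge0$ be of trace class. Let $\hat A\ge0$ converge in probability, in operator norm, to an injective operator $A$. Then

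$$\alpha\operatorname{tr}\big[T(\hat A+\alpha I)^{-1}\big]=o_P(1). \tag{B2}$$

Indeed, the left side increases with $\alpha$. For a fixed value $a$ of the parameter it converges to $a\operatorname{tr}[T(A+aI)^{-1}]$, which tends to zero with $a$ by dominated convergence.

**Matrix notation.** Let $X,Y,Z,\Xi:H\to\mathbb R^n$ have rows $f_t',\,y_t',\,\varepsilon_t',\,\varepsilon_{t+1}'$ respectively, for $t=1,\dots,n$. Thus $X=Z+Y$. Let $J$ be the orthogonal projector on the constant vectors in $\mathbb R^n$, and put

$$V=X'X+\kappa I,\qquad W=n\hat\Gamma_\alpha=X'(I-J)X+\kappa I.$$

Since $V-W=n\bar f\bar f'$, we have $W\le V\le\tau W$ with $\tau=1+n\|\bar f\|^2/\kappa=O_P(1)$.

Next, $n\hat\Gamma_{21}=X'F$, where $F=(I-J)X\rho'+\Xi+D$. The rows of $D$ are given by $f_{t+1}/(n-1)+(\rho-I)\bar f$ for $t<n$, and by $-f_{n+1}+(\rho-I)\bar f$ for $t=n$. So $\|D\|_2=O_P(1)$, and

$$\hat\rho'-\rho'=B-\kappa W^{-1}\rho',\qquad B=W^{-1}X'(\Xi+D). \tag{B3}$$

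**An auxiliary penalty.** Let $\omega_t=(1+\|\varepsilon_t\|^2)^{-1}$, and define the non-random operators

$$\Sigma_\omega=E\,\omega_t\varepsilon_t\varepsilon_t',\qquad \Psi=\sum_{k\ge1}\rho^k\Sigma_\omega\rho'^k\le\Phi,\qquad K=\kappa I+n\Psi.$$

Put $\phi_t^k=K^{-1/2}\rho^k\varepsilon_t$, so that $K^{-1/2}y_t=\sum_{k\ge1}\phi^k_{t-k}$. Define non-negative numbers $\sigma_k$ and $\theta_k$ by

$$\sigma_k^2=E\|\phi_t^k\|^2,\qquad \theta_k^2=E\big(\omega_t\|\phi_t^k\|^2\big)^2.$$

**Lemma 2.** *Both $\sum_k\theta_k$ and $(\sum_k\sigma_k)^2$ are $o((n\kappa)^{-1/2})$.*

**Proof:** Let $A_k=\rho'^kK^{-1}\rho^k$. We have $\|\phi_t^k\|^2\le\|\varepsilon_t\|\,\|A_k\varepsilon_t\|$ and $\omega_t\|\varepsilon_t\|^2\le1$. Therefore

$$\theta_k^2\le\operatorname{tr}(A_k\Sigma_\omega A_k)\le\operatorname{tr}(\rho'^kK^{-1}\Psi K^{-1}\rho^k)=\frac1{n\kappa}\operatorname{tr}\big[\rho'^k\,\alpha\Psi(\Psi+\alpha I)^{-2}\rho^k\big].$$

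The operator $\alpha\Psi(\Psi+\alpha I)^{-2}$ is at most $I$ and tends strongly to zero. So the last trace tends to zero for each $k$. It is also at most $\|\rho^k\|_2^2$, which decays geometrically in $k$. By the Cauchy–Schwarz inequality, $\sigma_k^2\le(E\omega_t^{-2})^{1/2}\theta_k$, and $E\omega_t^{-2}$ is finite by Assumption 2. Both claims follow by dominated convergence. □

**Lemma 3.** *There is $c>0$ such that $V\ge cK$ with probability tending to 1.*

**Proof:** Let $G^0=(I+ZZ'/\kappa)^{-1}$. This matrix is equivariant and has norm at most 1. For every $b\in H$,

$$b'Vb\ge\min_x\big(\|Zx+Yb\|^2+\kappa\|x\|^2\big)=b'Y'G^0Yb.$$

Also $G^0_{tt}\ge(1+\|\varepsilon_t\|^2/\kappa)^{-1}\ge c_0\omega_t$. Separating the diagonal of $G^0$ and using $\omega_{t-k}\le1$, we obtain

$$K^{-1/2}VK^{-1/2}\ge T_1+c_0T_2+c_0T_3,$$

where

$$T_1=\sum_{k,l}\sum_{s\ne t}G^0_{st}\,\phi^k_{s-k}(\phi^l_{t-l})',\qquad T_2=\sum_{k\ne l}\sum_t\omega_t\,\phi^k_{t-k}(\phi^l_{t-l})',$$

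$$T_3=\sum_k\sum_t\omega_t\omega_{t-k}\,\phi^k_{t-k}(\phi^k_{t-k})'.$$

By Lemmas 1b) and 2, $E\|T_1\|_2\le C\sqrt n(\sum\sigma_k)^2\to0$.

For fixed $k\ne l$, the summands of $T_2$ are orthogonal in $t$, because the earliest innovation in a product of two of them enters linearly and only once. Hence $E\|T_2\|_2\le\sqrt n(\sum\sigma_k)^2\to0$.

For fixed $k$, each summand of $T_3$ is independent of all but at most two others. Hence $E\|T_3-ET_3\|_2\le\sqrt{3n}\sum\theta_k\to0$. Finally, $ET_3=(E\omega_1)K^{-1/2}(n\Psi)K^{-1/2}$.

It follows that $V\ge c_0(E\omega_1)\,n\Psi-o_P(1)K$. Adding the inequality $V\ge\kappa I$ completes the proof. □

**The auxiliary regression.** Regress $\varepsilon_{t+1}$ on $\varepsilon_t$ with penalty $K$:

$$V_0=Z'Z+K,\qquad B_0=V_0^{-1}Z'\Xi,\qquad G=I-ZV_0^{-1}Z'.$$

The matrix $G$ is equivariant, and $0\le G\le I$.

**Lemma 4.**

*a) $\|\Gamma^{1/2}B_0\|_2^2$ and $n^{-1}\|V_0^{1/2}B_0\|_2^2$ are $o_P(1/\kappa)$.*

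*b) $n\|\Phi^{1/2}B_0\|_2^2$, $\|YB_0\|_2^2$, $\|JZB_0\|_2^2$ and $\|K^{-1/2}Y'G\Xi\|_2^2$ are $o_P(\sqrt{n/\kappa})$.*

**Proof:** Let $A$ be a bounded operator that is non-random, or is a symmetric function of $\varepsilon_1,\dots,\varepsilon_n$. Apply Lemma 1a), with $k=-1$, to the vectors $AV_0^{-1}\varepsilon_t$ divided by the square root of the sum of their squared norms. This gives

$$\|AB_0\|_2^2=O_P(1)\operatorname{tr}(AV_0^{-1}Z'ZV_0^{-1}A')\le O_P(1)\operatorname{tr}(A'AV_0^{-1}). \tag{B4}$$

By the law of large numbers in the space of trace class operators, $\hat\Sigma=Z'Z/n\to\Sigma$ in trace norm. The operator $\Sigma+\Psi$ is injective. Indeed, a vector $x$ in its kernel satisfies $x'\rho^k\varepsilon_t=0$ almost surely for all $k\ge0$, so that $x'\Gamma x=0$. Since $V_0=n(\hat\Sigma+\Psi+\alpha I)$, (B2) yields

$$\operatorname{tr}(TV_0^{-1})=o_P(1/\kappa)\qquad\text{for }T=\Gamma,\ \rho\rho',\ \Sigma.$$

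As $\|V_0^{-1}\|\le1/\kappa$, the same holds for $T=\hat\Sigma$. Taking $A=\Gamma^{1/2}$ in (B4), and $A=V_0^{1/2}$ in its first relation, proves a).

For b), take $A=\Phi^{1/2}$. By Lemma 2,

$$n\operatorname{tr}(\Phi V_0^{-1})\le n\operatorname{tr}(\Phi K^{-1})=n\sum\sigma_k^2=o(\sqrt{n/\kappa}).$$

Next, $Y'Y=\rho\big(\sum_{t=0}^{n-1}f_tf_t'\big)\rho'$, so (B1) gives

$$\|YB_0\|_2^2\le n\|\Phi^{1/2}B_0\|_2^2+O_P(\sqrt n)\,\|\rho'B_0\|_2^2.$$

By (B4), the last term is $o_P(\sqrt n/\kappa)$, which suffices because $\kappa\ge c_0$.

Further, $\|JZB_0\|_2=\|\sum g_t\varepsilon_{t+1}\|$, where $g=n^{-1/2}(I-G)\mathbf 1$ is equivariant and $\|g\|\le1$. This is $O_P(1)$ by Lemma 1a), while $n/\kappa\to\infty$.

Finally, $K^{-1/2}Y'G\Xi=\sum_k\sum_{s,t}G_{st}\phi^k_{s-k}\varepsilon_{t+1}'$. Lemma 1b) with $l=-1$ bounds its expected norm by a constant times $\sqrt n\sum\sigma_k$, and Lemma 2 applies. □

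**Proof of Proposition 1:** Let $R=B-B_0$. The identities $\Xi-ZB_0=G\Xi$ and $Z'G\Xi=KB_0$ give

$$WR=Y'G\Xi+n\Psi B_0+X'\big[D+JZB_0-(I-J)YB_0\big].$$

We have $W^{-1}\le\tau V^{-1}$, $\|V^{-1/2}X'\|\le1$ and $\|K^{-1/2}(n\Psi)^{1/2}\|\le1$. Together with Lemma 3 and $\Psi\le\Phi$, these imply

$$\|W^{1/2}R\|_2\le O_P(1)\Big(\|K^{-1/2}Y'G\Xi\|_2+\sqrt n\|\Phi^{1/2}B_0\|_2+\|D\|_2+\|JZB_0\|_2+\|YB_0\|_2\Big).$$

So $\|W^{1/2}R\|_2^2=o_P(\sqrt{n/\kappa})$ by Lemma 4b). Now use

$$\Gamma\le\hat\Gamma_{11}+O_P(n^{-1/2})I\le\big(n^{-1}+O_P(n^{-1/2}\kappa^{-1})\big)W.$$

It gives

$$\|\Gamma^{1/2}R\|_2^2+\|\hat\Gamma_\alpha^{1/2}R\|_2^2=o_P\big((n\kappa)^{-1/2}+\kappa^{-3/2}\big)=o_P(1/\kappa).$$

The bound $o_P(1/\kappa)$ also holds with $B_0$ in place of $R$, by Lemma 4 and the inequality $W\le2V_0+2Y'Y$. Hence it holds for $B$.

The remaining term in (B3) is $\Theta=\alpha\hat\Gamma_\alpha^{-1}\rho'$. By (B2), $e_n=\alpha\operatorname{tr}(\rho'\rho\,\hat\Gamma_\alpha^{-1})=o_P(1)$. We have $\|\hat\Gamma_\alpha^{1/2}\Theta\|_2^2=\alpha e_n$ and $\|\Theta\|_2^2\le e_n$. Therefore

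$$\|\Gamma^{1/2}\Theta\|_2^2\le\big(\alpha+O_P(n^{-1/2})\big)e_n=o_P(r_n).\qquad□$$

**Proof of Theorems 1a) and 2:** Expanding $\hat\Phi$ around $\rho$ gives

$$\hat\Phi=\big(\hat\Gamma_{12}\rho'+\rho\hat\Gamma_{21}-\rho\hat\Gamma_{11}\rho'\big)-\alpha\rho\rho'+(\hat\rho-\rho)\hat\Gamma_\alpha(\hat\rho-\rho)'.$$

The first bracket equals $n^{-1}\sum(f_tf_t'-\varepsilon_t\varepsilon_t')+O_P(1/n)$. By (B1) and Proposition 1,

$$\hat\Phi-\Phi=\bar\zeta-\alpha\rho\rho'+o_P(r_n).$$

Since $\bar\zeta=O_P(n^{-1/2})$, the norm $\|\hat\Phi-\Phi\|$ is both $o_P(1)$ and $O_P(r_n)$. Its square is therefore $o_P(r_n)$.

An isolated simple eigenvalue and its unit eigenvector depend smoothly on a self-adjoint operator (Kato (1966)). Their derivatives at $\Phi$ in the direction $A$ are $u_j'Au_j$ and $(\lambda_jI-\Phi)^+Au_j$. Hence

$$\hat p_j-p_j=\mathcal L_j(\hat\Phi-\Phi)+O_P(\|\hat\Phi-\Phi\|^2).$$

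This proves i) of Theorem 1 and the expansion in Theorem 2. By (1) and (2),

$$\|\Gamma^{1/2}(\hat b_j-b_j)\|\le\hat\lambda_j^{-1/2}\|(\hat\rho-\rho)\Gamma^{1/2}\|+O_P(\|\hat\Phi-\Phi\|),$$

and ii) of Theorem 1 follows from Proposition 1.

Stationary ergodic square integrable martingale differences satisfy the central limit theorem (Billingsley (1961)). We apply it to finite-dimensional projections of $\zeta_t$. The remaining part of $\sqrt n\,\bar\zeta$ has a second moment that does not depend on $n$ and vanishes as the dimension grows. Hence $\sqrt n\,\bar\zeta\to\mathcal N$ in distribution. If $\sqrt n\alpha\to c\in(0,\infty)$, then $r_n=O(n^{-1/2})$, and the expansions at $\alpha$ and $2\alpha$ give both limits in Theorem 2. □

## Appendix C

**Proof of Theorem 1b):** Suppose first that $\alpha\ge a>0$ along a subsequence. Take any Gaussian process satisfying the assumptions, and put $\vartheta=\|\Gamma\|/(\|\Gamma\|+a)<1$. Along the subsequence, with limits in probability,

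$$\hat\Phi\le\hat\Gamma_{12}\hat\Gamma_a^{-1}\hat\Gamma_{21}\to\rho\Gamma(\Gamma+aI)^{-1}\Gamma\rho'\le\vartheta\Phi,\qquad \hat b_1'\Gamma\hat b_1\le\|\Gamma^{1/2}\hat\Gamma_a^{-1}\Gamma^{1/2}\|\to\vartheta.$$

So both conclusions fail.

Now suppose that $\liminf n\alpha=0$. We use the fact, familiar from Bartlett et al. (2020), that many weak coordinates produce a nearly scalar Gram matrix. Choose $n_1<n_2<\dots$ such that $\kappa_k=n_k\alpha_{n_k}$ satisfies

$$\kappa_1\le1,\qquad \kappa_{k+1}\le\kappa_k/(k+1),\qquad n_{k+1}\ge kn_k^3/\kappa_k.$$

In an orthonormal basis $(e_i)$, let the coordinates of $f_t$ be independent stationary Gaussian AR(1) processes with coefficients $2^{-i}$ and variances $\gamma_i$. Set $\gamma_1=1$. Divide the indices $i\ge2$ into consecutive blocks of sizes $n_k^3$, and set $\gamma_i=\kappa_k/n_k^3$ in block $k$. The $\gamma_i$ are summable, and the eigenvalues $\lambda_i=4^{-i}\gamma_i$ are positive and distinct. All the assumptions hold, $\lambda_1=1/4$, and $b_1=e_1$.

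Take $n=n_k$ and $\kappa=\kappa_k$, and use the matrix notation of Appendix B. Let $P$ project on blocks $k,k+1,\dots$, and put $A=XPX'/\kappa$. Summing over the indices in these blocks,

$$EA_{st}=\kappa^{-1}\sum\gamma_i2^{-i|s-t|},\qquad \operatorname{Var}A_{st}\le2\kappa^{-2}\sum\gamma_i^2\le4n^{-3}.$$

The diagonal entries of $EA$ tend to 1, and its off-diagonal row sums tend to 0. So $\|A-I\|=o_P(1)$.

Let $x=Xe_1$ and $\xi=\Xi e_1$. Then $\|x\|^2/n\to1$, $\|\xi\|^2/n\to3/4$, $x'\xi/n\to0$, and $Fe_1=x/2+\xi+O_P(1)$. For the vector $b=e_1/2+PX'\xi/(2\kappa)$ we have

$$Xb=(x+A\xi)/2,\qquad \kappa\|b\|^2=(\kappa+\xi'A\xi)/4.$$

Hence $e_1'\hat\Gamma_{12}b\to5/8$ and $b'\hat\Gamma_\alpha b\le5/8+o_P(1)$. The Rayleigh quotient at $b$ gives $\hat\lambda_1\ge5/8-o_P(1)$, so $\hat\lambda_1$ is inconsistent.

Suppose that $\hat b_1$ were consistent. Then $e_1'\hat b_1\to1$, and the growth of $n_k$ gives

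$$\|(I-P)\hat b_1\|^2\le\frac{n}{k-1}\,\hat b_1'\Gamma\hat b_1=o_P(n).$$

By (B1), $e_1'\hat\Gamma_\alpha(I-P)\hat b_1\to1$.

By (2), $W\hat b_1$ lies in the range of $X'$, so $\kappa\hat b_1=X'z$ for some $z\in\mathbb R^n$. Since $z'Az=\kappa\|P\hat b_1\|^2\le n$, we have $\|z\|=O_P(\sqrt n)$. Using $\|Jx\|=O_P(1)$,

$$e_1'\hat\Gamma_\alpha P\hat b_1=n^{-1}x'(I-J)Az=n^{-1}x'z+o_P(1)=\alpha\,e_1'\hat b_1+o_P(1)=o_P(1).$$

Thus $e_1'\hat\Gamma_\alpha\hat b_1\to1$. But (2) also gives

$$|e_1'\hat\Gamma_\alpha\hat b_1|\le\hat\lambda_1^{-1/2}\|\hat\Gamma_{12}e_1\|\le\sqrt{2/5}+o_P(1),$$

a contradiction. □

## Appendix D

**Proof of Theorem 3a):** Relation (B3) and the bounds on $\tau$ and $D$ need only two moments. We estimate $V^{-1/2}X'\Xi$ by the recursion of Lai and Wei (1982). Let

$$V_{(t)}=\kappa I+\sum_{s=1}^tf_sf_s',\qquad S_t=\sum_{s=1}^tf_s\varepsilon_{s+1}'.$$

Conditioning on the past of $\varepsilon_{t+1}$ and using $V_{(t)}\ge V_{(t-1)}$, we get

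$$E\|V_{(t)}^{-1/2}S_t\|_2^2\le E\|V_{(t-1)}^{-1/2}S_{t-1}\|_2^2+(\operatorname{tr}\Sigma)\,Ef_t'V_{(t)}^{-1}f_t.$$

The formula for a rank-one update of a determinant gives $\sum_tf_t'V_{(t)}^{-1}f_t\le\log\det(V/\kappa)$. Let $\gamma_i$ be the eigenvalues of $\Gamma$. By the Hadamard and Jensen inequalities, the expectation of this logarithm is at most $\sum_i\log(1+n\gamma_i/c_0)$. This is $o(n)$ by dominated convergence. Hence

$$\|(\hat\rho-\rho)\hat\Gamma_\alpha^{1/2}\|\le\sqrt{\tau/n}\,\big(\|V^{-1/2}X'\Xi\|_2+\|D\|_2\big)+\sqrt\alpha\,\|\rho\|=o_P(1).$$

By the ergodic theorem $\hat\Gamma_\alpha\to\Gamma$. So $\|\hat\Phi-\Phi\|=o_P(1)$, and the claim follows from (1) and (2). □

**Proof of Theorem 3b):** Since $q<1+\sqrt5$, we can choose $\mu$ with

$$1-2/q<\mu<2/(q+2)<1/2.$$

*Step 1: the process.* The space is the orthogonal sum of a line, spanned by a unit vector $u$, and finite-dimensional blocks $k=1,2,\dots$. Set $\rho u=u/2$, and let $\xi_t=u'\varepsilon_t$ be a symmetric random sign.

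Block $k$ depends on a large integer $n=n_k$, chosen after $n_{k-1}$, with $n_0=1$. Put $\delta=2^{-k}/n_{k-1}$, $m=\lceil n^\mu\rceil$ and $r=\sqrt m/\delta$. The block has an orthonormal basis consisting of $v$, of $g_i,h_i$ for $i\le m$, and of $d_i$ for $i\le n^3$. Set $\rho g_i=h_i/r$, and let $\rho$ vanish on the other basis vectors of the block.

The component of $\varepsilon_t$ in this block is a sum of two terms. The first is independent of $\xi_t$, and is zero except in three mutually exclusive cases:

- (A) with probability $m/n$ it is $v/\sqrt m+\eta_1(rg_i+\eta_2h_i)$;
- (B) with probability $m/n$ it is $-v/\sqrt m$;
- (C) with probability $\delta/n$ it is $\eta_1n^{1/q}v$.

The second term is $\chi_t\eta_3d_{i'}$, where $\chi_t$ indicates that $\xi_t=1$ and that an independent event of probability $\delta$ occurs. The signs $\eta_1,\eta_2,\eta_3$ and the labels $i,i'$ are uniform. All auxiliary choices are independent, also across blocks and times.

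The block contributes $\delta^2$ to $\|\rho\|_2^2$, and $\|\rho\|=1/2$. Because $\mu<2/(q+2)$, we can take $n_k$ so large that $mr^q/n\le\delta$. The $q$-th moment of the block component is then $O(\delta)$, so $E\|\varepsilon_t\|^q<\infty$.

The innovations are centered. The operators $\Gamma$ and $\Phi$ are diagonal, and $\Gamma$ is injective. The non-zero eigenvalues of $\Phi$ are $1/3$, with eigenvector $u$, and the numbers $1/n_k<1/3$. Also $v'\Gamma v\ge\delta n^{2/q-1}$.

*Step 2: reduction to one block.* With probability $1-O(2^{-k})$, neither case (C) of block $k$ nor any later block affects $f_1,\dots,f_{n_k}$. Consider the reduced model in which these are deleted. Keep $k$, $\delta$ and the earlier blocks fixed, and let $n\to\infty$ with $\kappa=1$. We claim that

$$\hat\rho v=-c_n\sqrt m\,u+O_P(1), \tag{D1}$$

where the random scalar $c_n$ exceeds a positive constant with probability tending to 1.

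Given (D1) and $\mu>1-2/q$, we can choose $n_k$ so large that, with probability at least $1-1/k$ in the reduced model,

$$(v'\Gamma v)\|\hat\rho v\|^2\ge k,\qquad \Big\|\frac{\hat\rho v}{\|\hat\rho v\|}+u\Big\|\le\frac1k.$$

In the full model these inequalities then hold with probability tending to 1 as $k\to\infty$. There, part a) gives $\hat u_1\to\pm u$ and $\hat\lambda_1\to1/3$. Along $n_k$ we thus obtain

$$\hat b_1'\Gamma\hat b_1\ge(v'\Gamma v)\,(\hat u_1'\hat\rho v)^2/\hat\lambda_1\to\infty$$

in probability. It remains to prove (D1).

*Step 3: elimination of the other regressors.* With probability tending to 1, the labels $i'$ are distinct, and the times of type (A) or (B) are at distance at least 3 from each other and from $0$ and $n$. We work on this event. There are $O_P(m)$ such times, and $x=Xv$ satisfies $\|x\|^2\to2$.

Let $X_*$ consist of the columns $Xg_i$ and $Xh_i$. In this proof put

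$$G=\big(I+\operatorname{diag}(\chi_t)+X_*X_*'\big)^{-1}.$$

For each label $i$, call the set of its (A)-times and their immediate successors a cluster. The matrix $G$ is block diagonal over the clusters. Outside them it is diagonal, with entries $(1+\chi_t)^{-1}$.

Let $U$ consist of the constant column, the column $Xu$, and the columns of the earlier blocks. It has a fixed number of columns and bounded entries.

We have $\|XW^{-1}v\|^2\le\tau$. The quantities $\tau$, $\|D\|_2$ and $\|J\Xi\|_2$ are $O_P(1)$, since second moments are bounded uniformly in $n$. So (B3) gives $\hat\rho v=\Xi'w+O_P(1)$, where $w=(I-J)XW^{-1}v$.

The vector $W^{-1}v$ minimizes $\|(I-J)Xz\|^2+\|z\|^2-2v'z$. Minimizing first over the coordinates other than $v$ yields

$$w=\frac{G(x-U\beta)}{1+x'G(x-U\beta)},\qquad \beta=\big(U'GU+\operatorname{diag}(0,1,\dots,1)\big)^{-1}U'Gx.$$

The denominator lies between 1 and $1+\|x\|^2$.

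The matrix $U'U/n$ has a positive definite limit, and the clusters cover $O_P(m)$ rows. Hence $\|(U'GU)^{-1}\|=O_P(1/n)$. The vector $Gx$ has norm $O_P(1)$ and $O_P(m)$ non-zero entries. It follows that $\beta=O_P(\sqrt m/n)$.

Moreover, $\Xi'GU$ differs from the martingale sum $\sum_t(1+\chi_t)^{-1}\varepsilon_{t+1}U_t'$ by $O_P(m)$, because $\varepsilon_{t+1}$ is bounded when $t$ lies in a cluster. Thus $\Xi'GU=O_P(\sqrt n)$ and $\Xi'GU\beta=o_P(1)$. It is therefore enough to prove (D1) with $\Xi'Gx$ in place of $\hat\rho v$.

*Step 4: the leading term.* Condition only on the times of types (A) and (B) and on the labels $i$. The contributions to $\Xi'Gx$ from different clusters and (B)-times are then independent. A (B)-time contributes a centered vector of norm $O(m^{-1/2})$. A cluster with $N_i$ times of type (A) contributes a vector of norm $O(N_im^{-1/2})$. Each $N_i$ is binomial with parameters $n$ and $1/n$, so the total conditional variance is $O_P(1)$.

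The conditional mean is $m^{-1/2}\sum_t\sum_sE(G_{st}\varepsilon_{s+1})$, where $t$ runs over the (A)-times and $s$ over the cluster of $t$. If $s\notin\{t,t+1\}$, reversing the sign $\eta_1$ at time $t$ reverses $G_{st}$, so the term vanishes. The term with $s=t+1$ vanishes because $\varepsilon_{t+2}$ is centered and independent of $G_{t+1,t}$.

Finally, $G_{tt}$ depends on $\varepsilon_{t+1}$ only through $\chi_{t+1}$, and $E\chi_{t+1}\varepsilon_{t+1}=\delta u/2$. By the Sherman–Morrison formula,

$$E(G_{tt}\varepsilon_{t+1})=-\frac\delta2\,(E\Delta_t)\,u,\qquad \Delta_t=\frac{G_{t,t+1}^2}{1+G_{t+1,t+1}}\bigg|_{\chi_{t+1}=0}\ge0.$$

The fraction of labels with $N_i=2$ tends in probability to $1/(2e)$. Take such a label, with (A)-times $t$ and $s$. With probability bounded away from zero, all four $\chi$'s in the cluster vanish, and the columns $Xg_i$ and $Xh_i$ on the rows $(t,s,t+1,s+1)$ are $r(1,1,0,0)$ and $(1,-1,1,1)$.

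These two columns are orthogonal, so $G_{t,t+1}=-1/5$, $G_{t+1,t+1}=4/5$ and $\Delta_t=1/45$. Hence $\sum_tE\Delta_t$ exceeds a positive multiple of $m$ with probability tending to 1. This proves (D1). □
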